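# The Price of Tracking the Best Derivative Filter: A Two-Fifths Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive differentiator tries to follow an oracle that picks the best filter length at every sample. We determine, up to constants, how closely this can be done in time-averaged mean squared error (MSE). The setting is a bank of causal least-squares slope filters in white Gaussian noise of known variance. The lengths run from 3 or 4 up to a large $L$, with consecutive ratios at most two. The signal starts at rest and is otherwise arbitrary, and the record has at least $3L$ samples. Against the exact oracle used by Murin and Ercan, the best possible worst-case error ratio is of order $L^{6/5}$. Against the Lepski-type oracle, which is charged the largest bias up to its chosen length, it is of order $(\log L)^{2/5}$. At a single sample the ratios are $L^3$ and $\log L$, so time averaging raises each to the power $2/5$. One causal estimator attains both time-averaged orders, and look-ahead improves neither. For $n$-th derivatives estimated by fits of degree $n$, with shortest length between $n+2$ and $2n+2$, the power is $2/(2n+3)$. The SURE-based first-derivative estimator of Murin and Ercan has both ratios at least $L^{3-o(1)}$ on the bank $\{4,8,\dots,L\}$.

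## 1 Introduction

Controllers and tracking devices need velocities, but they usually measure noisy positions. A standard remedy is to fit a line to the last $N$ samples and report its slope. A longer window suppresses more noise and reacts more slowly, so the best $N$ changes as the motion changes.

Murin and Ercan [1] choose $N$ at each sample by Stein's unbiased risk estimate (SURE). Their benchmark is an oracle that knows the signal and uses, at each sample, the filter with the smallest MSE. They bound the excess risk of their estimator, SURDE, by a remainder of order $\sigma^2\sqrt{\log K}$, where $K$ is the number of filters. They argue that its practical value lies in following the oracle through changing regimes, and they evaluate it by MSE averaged over time.

With windows up to length $L$, the oracle's MSE can be of order $\sigma^2L^{-3}$, far below this remainder. The bound therefore leaves open how well the oracle can be followed. We ask for the smallest factor $\Lambda$ such that some estimator has, on every signal, at most $\Lambda$ times the oracle's time-averaged MSE.

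### 1.1 Related Work

#### 1.1.1 Adaptation at a Point

Adaptive estimation at a single point costs a logarithmic factor [2, 3]; see [4] for a recent study over Hölder classes. Lepski's method and the intersection of confidence intervals (ICI) rule attain this factor [5, 6, 7]. Their guarantees replace the bias by a majorant that grows with the window. We call the benchmark built from the least such majorant the *envelope oracle*, and the benchmark of [1] the *exact oracle*.

#### 1.1.2 Integrated Risk

Summing a pointwise oracle inequality over time keeps its full logarithm. For the oracle that selects wavelet coefficients, the full logarithm is necessary [8]. Fractional powers of the logarithm are familiar in worst-case rates over smoothness classes [5, 6], but such rates do not compare the estimator with the oracle of each individual signal. For estimation of the function itself, Lepski [9] removes the logarithm for a restricted family of varying bandwidths, with the variance term measured in a stronger norm. We know of no earlier sharp signal-by-signal comparison in integrated risk for derivative filters.

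#### 1.1.3 Bias Cancellation

The exact oracle can exploit a long window whose bias happens to vanish. This effect is known in density estimation [10, 11]. The closest lower bound to ours is due to Devroye and Lugosi [12]. They show that no data-driven rule stays within a constant factor, in $L_1$ error, of the best location-dependent bandwidth for a positive kernel. For derivative filters we find the exact order of the corresponding factor. The upper bound requires a limit on how often cancellation can help.

### 1.2 Main Contributions

**Sharp price of tracking.** We prove matching upper and lower bounds for both oracles and every derivative order $n\ge1$, in the model of Section 2. Table 1 shows the case $n=1$.

**A bias inequality for arbitrary signals.** We show that the bias of a window is controlled by the present and past risks of the exact oracle over windows no longer than it. No smoothness or monotonicity of the bias is assumed. Both upper bounds follow from this inequality.

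**The room for improvement in SURDE.** Its worst-case ratio is at least $L^{3-o(1)}$. Against the exact oracle this can be reduced to order $L^{6/5}$ and no further. With a leading constant of smaller order, an additive remainder of order $\sigma^2$ is unavoidable even after time averaging.

| Oracle | Best ratio at one sample | Best time-averaged ratio | SURDE on $\{4,8,\dots,L\}$ |
|---|---|---|---|
| Exact | $L^3$ | $L^{6/5}$ | at least $L^{3-o(1)}$ |
| Envelope | $\log L$ | $(\log L)^{2/5}$ | at least $L^{3-o(1)}$ |

*Table 1. Orders of the worst-case MSE ratios for first derivatives.*

### 1.3 Organization

Section 2 sets up the problem. Section 3 gives the estimator and its oracle inequalities. Section 4 gives the lower bounds and the comparison with SURDE, and Section 5 concludes. All proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

### 2.1 Notation

Fix a derivative order $n\ge1$. The letters $c,C$ denote positive constants that depend only on $n$ and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$. Intervals of time are sets of integers. Put

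$$q=2n+1,\qquad \gamma=\frac{2}{2n+3},\qquad \theta=\frac12+\frac1q .$$

Then $1/\theta=q\gamma=2(1-\gamma)\in(1,2)$.

For a nonnegative sequence $f$, let $\mathcal Mf(k)=\sup_{m\ge1}m^{-1}\sum_{j=0}^{m-1}f_{k-j}$. The Hardy–Littlewood theorem [13] states that $\sum_k(\mathcal Mf(k))^s\le C_s\sum_kf_k^s$ for each $s>1$.

### 2.2 Signal Model

We observe

$$y_k=x_k+w_k,\qquad k\in\mathbb Z,$$

where the $w_k$ are independent centered Gaussian variables of known variance $\sigma^2$. The deterministic signal starts at rest, meaning $x_k=0$ for $k\le0$, and is otherwise arbitrary. This convention charges the oracle for the whole history of the motion.

With $\nabla x_k=x_k-x_{k-1}$, the target is $u_k=\nabla^nx_k$. This is the target of [1] up to normalization. The raw difference $d_k=\nabla^ny_k$ is unbiased for $u_k$ and has variance $\binom{2n}{n}\sigma^2$.

### 2.3 Derivative Filters

Let $e_k(N)$ be the $n$-th derivative of the least-squares polynomial of degree $n$ fitted to $y_{k-N+1},\dots,y_k$. It is a positive average of raw differences (see Appendix A.1):

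$$e_k(N)=\sum_{j=0}^{N-n-1}a_N(j)\,d_{k-j},\qquad a_N(j)=\frac{\binom{j+n}{n}\binom{N-1-j}{n}}{\binom{N+n}{2n+1}}. \tag{1}$$

Set $a_N(j)=0$ for all other $j$, and write $A_Nu(k)=\sum_ja_N(j)u_{k-j}$. The bias and variance of $e_k(N)$ are

$$b_k(N)=A_Nu(k)-u_k,\qquad V(N)=\sigma^2\binom{2n}{n}\Big/\binom{N+n}{2n+1}\asymp\sigma^2N^{-q}. \tag{2}$$

**Definition 1 (Regular bank).** A bank $\mathcal N=\{N_1<\dots<N_K=L\}$ is *regular* if $n+2\le N_1\le2n+2$ and $N_{i+1}\le2N_i$ for all $i$.

A regular bank has a window in $(t/2,t]$ for every real $t\in[N_1,L]$. The bank $\{4,8,12,\dots,L\}$ of [1] is regular for $n=1$ and $n=2$. All banks below are regular, and maxima and minima over windows are taken within the bank.

### 2.4 The Two Oracles

Let $B_k(N)=\max_{M\le N}|b_k(M)|$. The exact and envelope oracle risks are

$$R_k^*=\min_N\{b_k(N)^2+V(N)\},\qquad R_k^\circ=\min_N\{B_k(N)^2+V(N)\}.$$

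They agree whenever $|b_k(N)|$ increases with $N$. In general $V(L)\le R_k^*\le R_k^\circ$. Comparing $N$ with a window that attains $R_k^\circ$ gives

$$\min\{b_k(N)^2,V(N)\}\le R_k^\circ\qquad\text{for every }N. \tag{3}$$

For an estimator $\hat u$, let $\mathrm{MSE}_k=\mathbb E(\hat u_k-u_k)^2$. A bar denotes the average over $1\le k\le T$.

**Definition 2 (Price of tracking).** With infima over causal estimators,

$$\Lambda^*=\inf_{\hat u}\sup_x\frac{\overline{\mathrm{MSE}}}{\overline{R^*}},\qquad \Lambda^\circ=\inf_{\hat u}\sup_x\frac{\overline{\mathrm{MSE}}}{\overline{R^\circ}}.$$

## 3 Oracle Inequalities for Time-Averaged Error

### 3.1 The Guarded ICI Estimator

We use the ICI rule [6, 7] with one addition. If its output strays too far from the raw differences during a block of $L$ samples, the raw differences are used for the rest of that block.

**Algorithm 1 (Guarded ICI).**

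*Initialization.* Set $\Gamma=\sqrt{4(q+1)\log L}$ and $Q_{\max}=4^{n+2}\sigma^2L$.

*At each sample $k\ge1$:*

1. If $L$ divides $k-1$, set $Q\leftarrow0$.
2. For each $M\in\mathcal N$, form the closed interval with center $e_k(M)$ and half-width $2\Gamma\sqrt{V(M)}$.
3. Let $\hat N$ be the largest window such that the intervals with $M\le\hat N$ share a point. Set $\tilde u_k=e_k(\hat N)$.
4. Update $Q\leftarrow Q+(\tilde u_k-d_k)^2$.
5. Return $\hat u_k=\tilde u_k$ if $Q\le Q_{\max}$, and $\hat u_k=d_k$ otherwise.

The estimator is causal and does not need $T$. The guard adds a constant number of operations per sample.

### 3.2 A Bias Inequality

At one sample, a small value of $R_k^*$ says little about the signal, because it may come from cancellation. Over time the situation is different. The next theorem shows that the derivative cannot move far unless the oracle has incurred risk along the way.

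**Theorem 1 (Past oracle risk controls the bias).** Let $\sigma=1$ and let $N$ belong to a regular bank. For any signal starting at rest, put

$$r_j=\min_{M\le N}\{b_j(M)^2+V(M)\},\qquad W_k=\sum_{j\le k}e^{-c_0(k-j)/N}\,r_j^{\theta},$$

where $c_0>0$ is a suitable constant depending only on $n$. Then, for all $k$ and all $i\in(k-N,k]$,

$$|u_k-u_i|\le C\big(\sqrt{r_k}+\sqrt{r_i}+W_k\big). \tag{4}$$

Consequently,

$$|b_k(N)|\le C\big(\sqrt{r_k}+W_k\big),\qquad B_k(N)\le C\big(\mathcal M[\sqrt r\,](k)+W_k\big). \tag{5}$$

*Proof.* See Appendix A. ∎

The proof treats the oracle's filter weights as the transition probabilities of a walk backward in time. Representing variable-radius averages by a walk is a classical device; see Veech [14]. Our two estimates for the walk are modeled on the Aleksandrov and Krylov–Safonov estimates for equations with rough coefficients [15, 16]. We prove them directly, because the oracle's window may change by any factor from one sample to the next.

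### 3.3 The Oracle Inequalities

**Theorem 2 (Upper bounds).** For every regular bank, every $T\ge1$ and every signal starting at rest, Algorithm 1 satisfies

$$\overline{\mathrm{MSE}}\le C\min\big\{L^{q\gamma}\,\overline{R^*},\ (\log L)^{\gamma}\,\overline{R^\circ}\big\}.$$

The unguarded ICI output $\tilde u$ also satisfies the second of these bounds.

*Proof.* See Appendix B. ∎

**Remark 1 (Hard selection suffices).** Replace $\hat u_k$ by the nearest filter output. If $N^*$ attains $R_k^*$, the new error is at most $2|\hat u_k-u_k|+|e_k(N^*)-u_k|$. The new MSE is therefore at most $8\,\mathrm{MSE}_k+2R_k^*$, and Theorem 2 also holds for a rule that selects one window per sample.

## 4 Lower Bounds

### 4.1 Optimality of the Exponents

**Theorem 3 (Lower bounds).** There is $L_0=L_0(n)$ such that the following holds for every regular bank with $L\ge L_0$, every $T\ge3L$ and every estimator, causal or not.

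(a) For every $\lambda\ge0$,

$$\sup_x\big\{\overline{\mathrm{MSE}}-\lambda\overline{R^*}\big\}\ge\big(c-C\lambda L^{-q\gamma}\big)\sigma^2.$$

(b) $\displaystyle\sup_x\ \overline{\mathrm{MSE}}\big/\overline{R^\circ}\ge c(\log L)^{\gamma}$.

*Proof.* See Appendix C. ∎

The example for (a) is easy to describe when $n=1$. A slow maneuver moves the outputs of two long filters a distance of order $\sigma$ apart. The oracle follows the maneuver with a window of length about $L^{2/5}$, at MSE of order $\sigma^2L^{-6/5}$. The velocity then switches at random between the two long outputs. One of them is always nearly correct, but the data cannot reliably tell which.

Theorems 2 and 3 give the main result.

**Corollary 1 (Price of tracking).** For every $n\ge1$, every regular bank with $L\ge L_0$ and every $T\ge3L$,

$$\Lambda^*\asymp\big(L^{2n+1}\big)^{2/(2n+3)},\qquad \Lambda^\circ\asymp(\log L)^{2/(2n+3)}.$$

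The orders are unchanged if noncausal estimators are allowed.

The two bases in this formula are the prices at a single sample. The logarithmic one is classical [2, 3], and we record both for comparison.

**Proposition 1 (One sample).** For a regular bank with $L\ge L_0$ and a fixed $k\ge L$,

$$\inf_{\hat u}\sup_x\frac{\mathrm{MSE}_k}{R_k^*}\asymp L^{2n+1},\qquad \inf_{\hat u}\sup_x\frac{\mathrm{MSE}_k}{R_k^\circ}\asymp\log L.$$

*Proof.* See Appendix D.1. ∎

### 4.2 Comparison with SURDE

Take $n=1$ and $\mathcal N=\{4,8,\dots,L\}$. The SURE cost of [1] compares each output with $\bar d=(y_k-y_{k-3})/3$, the mean of the three latest differences. Up to a term independent of $N$, it is

$$\mathfrak c(N)=3\big(e_k(N)-\bar d\big)^2+6\operatorname{Cov}\big(e_k(N),\bar d\big). \tag{6}$$

Hard SURDE minimizes this cost. Soft SURDE averages the outputs with weights proportional to $Ne^{-\mathfrak c(N)/\Theta}$, at the prescribed temperature $\Theta\asymp\sigma^2/\sqrt{\log K}$.

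**Proposition 2 (Ratio of SURDE).** For this bank with $L$ large, both versions satisfy, on the zero signal and for every $T\ge1$,

$$\overline{\mathrm{MSE}}\big/\overline{R^*}=\overline{\mathrm{MSE}}\big/\overline{R^\circ}\ge L^3e^{-C\sqrt{\log L}}.$$

This also holds if the factor $N$ is dropped from the soft weights.

*Proof.* See Appendix D.2. ∎

**Remark 2 (Leading constant against remainder).** Suppose that $\overline{\mathrm{MSE}}\le\lambda\overline{R^*}+\varepsilon$ for all signals, with $\lambda,\varepsilon\ge0$. Under the conditions of Theorem 3, either $\lambda\ge cL^{q\gamma}$ or $\varepsilon\ge c\sigma^2$. Algorithm 1 attains the first order with $\varepsilon=0$, and the raw difference attains the second with $\lambda=0$. There is no intermediate tradeoff.

**Remark 3 (The size of the bank).** Neither price depends on $K$ once $L$ is given. For a dyadic bank, $\Lambda^*$ is exponential in $K$. The ICI bound $C R^*\log K$ quoted in [1, Section 4.3] therefore cannot hold for the MSE of any estimator, uniformly over signals, when $R^*$ is the exact oracle risk. The classical guarantees concern bias majorants and are unaffected.

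## 5 Conclusion

For regular banks of least-squares derivative filters, time averaging raises the price of adaptation to the power $2/(2n+3)$. The same power appears for the exact oracle, where the price is polynomial, and for the envelope oracle, where it is logarithmic. A causal ICI rule with a simple guard attains both orders.

These are worst-case orders for large $L$, and they do not rank methods on small banks or on particular data. Sharp constants, colored noise and fits of degree greater than $n$ are not treated here.

## Appendix A: Proof of Theorem 1

By scaling, we take $\sigma=1$ in all appendices.

### A.1 Properties of the Weights

The numerator in (1) is a polynomial in $j$ of degree $2n$ that vanishes at $-n,\dots,-1$ and at $N-n,\dots,N-1$. Hence the taps $v_N(i)=\nabla^na_N(i)$ applied to $y_{k-i}$ form a polynomial of degree $n$ on $0\le i<N$. The weights sum to one by Vandermonde's identity, so the filter is exact on polynomials of degree at most $n$. These two properties characterize the least-squares filter, which proves (1). Applying the filter to its own tap polynomial gives $\|v_N\|^2=V(N)$ as in (2).

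Let $N\ge n+2$ and $S_N=\{0,\dots,N-n-1\}$. We use three properties:

- **(P1)** $a_N(j)\le C/N$.
- **(P2)** $\sum_jj\,a_N(j)=(N-n-1)/2\ge cN$.
- **(P3)** $\sum_{j\in E}a_N(j)\ge c$ whenever $E\subset S_N$ and $|E|\ge|S_N|/12$.

The first follows from (1), and the second from symmetry. For the third, (1) gives $a_N(j)\ge cN^{-n-1}\min\{j+1,N-n-j\}^n$ on $S_N$. The minimum takes each positive integer value at most twice, so the sum over $E$ is at least $c(|E|/N)^{n+1}$.

### A.2 The Backward Walk

Let $M_j\le N$ attain $r_j$, and put $\beta_j=-b_j(M_j)$. Then

$$\beta_j^2\le r_j,\qquad M_j^{-q}\le Cr_j. \tag{A.1}$$

Define $P(i,j)=a_{M_i}(i-j)$, so that $u=Pu+\beta$. The Markov chain $(X_s)$ with kernel $P$ is nonincreasing. It tends to $-\infty$ almost surely, since $P(i,i)<1$ for every $i$. Let $G(i,j)<\infty$ be its expected number of visits to $j$ when $X_0=i$, counting time zero. Both $u$ and $\beta$ vanish at nonpositive times, so iteration gives

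$$u_i=\sum_jG(i,j)\beta_j. \tag{A.2}$$

For every interval $J$ and every $s>0$,

$$\sum_{l\in J:\ M_l\le s}G(i,l)M_l\le C(|J|+s). \tag{A.3}$$

Indeed, the jumps made from these sites cross disjoint segments of total length at most $|J|+s$. By (P2), the mean jump from $l$ is at least $cM_l$.

**Lemma 1 (Influence of one block).** Let $i,t\le k$. Put $D=(t-N,t]$ and $D^+=(t-N,\min\{t+N,k\}]$. Then

$$\sum_{j\in D}G(i,j)|\beta_j|\le C\Big(\sqrt{r_i}\,\mathbf 1\{i\le t+N\}+\sum_{j\in D^+}r_j^\theta\Big).$$

*Proof.* The exponents $p=1+q/2$ and $p'=2\theta$ are conjugate. Put

$$g(j)=G(i,j)-\mathbf 1\{j=i\}=\sum_lG(i,l)P(l,j).$$

**1) A large value of $g$ must come from short windows.** Consider the terms with $s\le M_l<2s$. There are none unless $s\ge1$, and the nonzero ones have $l\in[j,j+2s)$. By (P1) and (A.3), their sum is at most $C/s$. Summing over dyadic scales gives

$$\sum_{l:\ M_l\ge s}G(i,l)P(l,j)\le C_1/s\qquad\text{for all }s>0.$$

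If $g(j)>0$, take $s=2C_1/g(j)$. The terms with $M_l<s$ then contribute at least $g(j)/2$, and they satisfy $(s/M_l)^{p-1}\ge1$. Therefore

$$g(j)^p\le C\sum_lG(i,l)M_l^{1-p}P(l,j). \tag{A.4}$$

**2) Localization.** Let $\zeta(j)=\min\{1,(t+N-j)_+/N\}$, and define the finite sums

$$Y=\sum_{j>t-N}\zeta(j)^pg(j)^p,\qquad S=\sum_{l\in D^+}M_l^{-p}\ge N^{1-p}.$$

If $P(l,j)>0$, then $\zeta(j)\le\zeta(l)+M_l/N$. Multiply (A.4) by $\zeta(j)^p$ and sum over $t-N<j<t+N$:

$$Y\le C\sum_{l>t-N}G(i,l)\zeta(l)^pM_l^{1-p}+CN^{-p}\sum_{t-N<l<t+2N}G(i,l)M_l.$$

By (A.3), the second term is at most $CN^{1-p}\le CS$. Only $l\in D^+$ contribute to the first term. Substitute $G(i,l)=\mathbf 1\{l=i\}+g(l)$ there, use $\zeta^p\le\zeta$, and apply Hölder's inequality:

$$Y\le C\zeta(i)M_i^{1-p}+CY^{1/p}S^{1/p'}+CS.$$

Young's inequality now gives $Y\le C(\zeta(i)M_i^{1-p}+S)$.

**3) Conclusion.** Since $g|\beta|\le g^p+|\beta|^{p'}$ and $\zeta=1$ on $D$,

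$$\sum_{j\in D}G(i,j)|\beta_j|\le|\beta_i|\mathbf 1\{i\in D\}+Y+\sum_{j\in D}|\beta_j|^{p'}.$$

By (A.1), both $|\beta_i|$ and $M_i^{1-p}$ are at most $C\sqrt{r_i}$. Likewise, both $|\beta_j|^{p'}$ and $M_j^{-p}$ are at most $Cr_j^\theta$. ∎

Write $\operatorname{osc}_Jh=\sup_Jh-\inf_Jh$.

**Lemma 2 (Loss of memory).** There is $\kappa=\kappa(n)\in(0,1)$ such that, if $h=Ph$ on $(t,\infty)$, then

$$\operatorname{osc}_{(t-N,\infty)}h=\operatorname{osc}_{(t-N,t]}h,\qquad \operatorname{osc}_{(t+N,\infty)}h\le\kappa\operatorname{osc}_{(t-N,t]}h.$$

*Proof.* For $i>t$, the value $h(i)$ is a convex combination of the preceding $N-1$ values. This proves the first claim.

For the second, normalize so that $0\le h\le1$ on $(t-N,\infty)$. After replacing $h$ by $1-h$ if necessary, the set $E=\{j\in(t,t+N]:h(j)\ge1/2\}$ has at least $N/2$ points. Let $I_l$ be the support of $P(l,\cdot)$. It is an interval of at most $N$ points with right endpoint $l$. Call $l$ *good* if $|E\cap I_l|\ge|I_l|/12$.

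Start the chain at $i>t+N$. The intervals $I_l$ of the sites visited before it reaches $(-\infty,t]$ cover $(t,t+N]$. A minimal subcover lies in $(t-N,t+2N]$ and covers no point more than twice. Its total length is therefore at most $6N$. Since it covers $E$, one of its intervals belongs to a good site.

The chain thus visits a good site almost surely. By (P3) and the strong Markov property at the first such visit, it hits $E$ with probability at least $c$. Stopped on entering $E\cup(-\infty,t]$, the process $h(X_s)$ is a martingale with values in $[0,1]$. Hence $h(i)\ge c/2$, and we may take $\kappa=1-c/2$. ∎

### A.3 Proof of Theorem 1

For $l\ge0$ let $D_l=(k-(l+1)N,k-lN]$, and let $D_{-1}=\emptyset$. Put

$$h_l(i)=\sum_{j\in D_l}G(i,j)\beta_j,\qquad \Sigma_l=\sum_{j\in D_l\cup D_{l-1}}r_j^\theta.$$

By (A.2), $u=\sum_lh_l$ on $(-\infty,k]$, and only finitely many terms are nonzero.

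For $l=0,1$, Lemma 1 gives $|h_l(i)|\le C(\sqrt{r_i}+\Sigma_l)$ on $D_0$. For $l\ge2$, it gives $|h_l|\le C\Sigma_l$ on $D_{l-2}$. Also, $h_l=Ph_l$ to the right of $D_l$. Repeated use of Lemma 2 yields

$$\operatorname{osc}_{D_0}h_l\le C\kappa^{\lfloor(l-2)/2\rfloor}\Sigma_l.$$

Summing over $l$ proves (4) with $c_0=\frac12\log(1/\kappa)$.

For $M\le N$, average (4) with the weights $a_M(k-i)$. By (P1),

$$|b_k(M)|\le C\Big(\sqrt{r_k}+W_k+\frac1M\sum_{k-M<i\le k}\sqrt{r_i}\Big).$$

This gives the second bound in (5). For the first, take $M=N$. Since $r_i\ge V(N)$, we have $\sqrt{r_i}/N\le Cr_i^\theta$, so the last term is at most $CW_k$. ∎

## Appendix B: Proof of Theorem 2

Define

$$\Phi_k(\lambda)=\max_N\min\{b_k(N)^2,\lambda V(N)\}.$$

Split $[1,T]$ into the nonempty blocks $J_m=((m-1)L,mL]\cap[1,T]$.

### B.1 Two Deterministic Sums

**Lemma 3.** For every $\lambda\ge1$,

$$\sum_{k=1}^T\Phi_k(\lambda)\le C\lambda^\gamma\sum_{k=1}^TR_k^\circ. \tag{B.1}$$

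Moreover,

$$\sum_m\min\Big\{L,\sum_{k\in J_m}B_k(L)^2\Big\}\le CL^{q\gamma}\sum_{k=1}^TR_k^*. \tag{B.2}$$

*Proof.* Throughout, $1\le k\le T$. We use the bound $NV(N)^\theta\le C\sqrt{V(N)}$.

**Envelope oracle.** Apply Theorem 1 to a window $N$. Taking the smaller of $N$ and the envelope oracle's window shows that $r_j\le R_j^\circ+V(N)$. For $j\le0$ we have $r_j=V(N)$. Let $f_j=(R_j^\circ)^\theta\mathbf 1\{1\le j\le T\}$.

The exponential kernel in $W_k$ is a mixture of backward averages, with total mass at most $CN$. Hence $W_k\le CN\mathcal Mf(k)+C\sqrt{V(N)}$, and (5) gives

$$b_k(N)^2\le C\big(R_k^\circ+V(N)+N^2\mathcal Mf(k)^2\big).$$

By (3), either $b_k(N)^2\le R_k^\circ$ or $V(N)\le R_k^\circ$. The term $V(N)$ can therefore be dropped. For $F\ge0$,

$$\min\{N^2F^2,\lambda N^{-q}\}\le(N^2F^2)^{1-\gamma}(\lambda N^{-q})^\gamma=\lambda^\gamma F^{1/\theta}.$$

The right side does not depend on $N$, so

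$$\Phi_k(\lambda)\le CR_k^\circ+C\lambda^\gamma\mathcal Mf(k)^{1/\theta}.$$

The maximal theorem with exponent $1/\theta>1$ proves (B.1).

**Exact oracle.** Apply Theorem 1 with $N=L$. Put

$$\rho_j=R_j^*\mathbf 1\{1\le j\le T\},\qquad U_t=\sum_{j\le t}e^{-c_0(t-j)/L}\rho_j^\theta.$$

The times $j\le0$ contribute at most $C\sqrt{V(L)}\le C\sqrt{\rho_k}$ to (5). Also, $U_k\le e^{c_0}U_{mL}$ for $k\in J_m$. Thus $B_k(L)\le C(\mathcal M[\sqrt\rho\,](k)+U_{mL})$ on $J_m$, and

$$\min\Big\{L,\sum_{k\in J_m}B_k(L)^2\Big\}\le C\sum_{k\in J_m}\mathcal M[\sqrt\rho\,](k)^2+CL\min\{1,U_{mL}^2\}.$$

By the maximal theorem, the first terms sum to at most $C\sum_j\rho_j$. For the second terms, $1<1/\theta<2$ and Hölder's inequality give

$$L\min\{1,U_{mL}^2\}\le LU_{mL}^{1/\theta}\le CL^{1/\theta}\sum_{j\le mL}e^{-c_0(mL-j)/L}\rho_j.$$

Summing over $m$ and using $1/\theta=q\gamma$ proves (B.2). ∎

### B.2 Risk of the ICI Rule

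The following is the standard ICI argument [5, 6], in the form we need.

**Lemma 4.** $\ \mathbb E(\tilde u_k-u_k)^2\le C\big(V(L)+b_k(N_1)^2+\Phi_k(\Gamma^2)\big)$.

*Proof.* By construction,

$$|\tilde u_k-e_k(M)|\le4\Gamma\sqrt{V(M)}\qquad\text{for }M\le\hat N. \tag{B.3}$$

Let $\Omega$ be the event that the noise in every $e_k(N)$ has magnitude at most $\Gamma\sqrt{V(N)}$. A union bound gives $\Pr(\Omega^c)\le2L^{-2q-1}$. By (B.3) with $M=N_1$ and Cauchy–Schwarz, $\Omega^c$ contributes at most

$$Cb_k(N_1)^2+C\Gamma^2\Pr(\Omega^c)^{1/2}\le C\big(b_k(N_1)^2+V(L)\big).$$

Suppose that $|b_k(N)|\le\Gamma\sqrt{V(N)}$ for all $N$. On $\Omega$, every interval then contains $u_k$, so $\hat N=L$. The contribution of $\Omega$ is at most $b_k(L)^2+V(L)\le\Phi_k(\Gamma^2)+V(L)$.

Otherwise, let $N_i$ be the first window that violates this inequality. Then $\Gamma^2V(N_i)\le\Phi_k(\Gamma^2)$. If $i=1$, the error on $\Omega$ is at most $6|b_k(N_1)|$. If $i>1$, then $\hat N\ge N_{i-1}$ on $\Omega$, and the error is at most $6\Gamma\sqrt{V(N_{i-1})}$. Regularity gives $V(N_{i-1})\le CV(N_i)$, which completes the proof. ∎

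### B.3 Proof of Theorem 2

Fix a block $J$. Let $\mathcal E$, $\tilde{\mathcal E}$ and $\hat{\mathcal E}$ be the total squared errors of $d$, $\tilde u$ and $\hat u$ on $J$. The guard ensures that $\sum_J(\hat u_k-d_k)^2\le Q_{\max}$, so

$$\hat{\mathcal E}\le2Q_{\max}+2\mathcal E.$$

If the guard does not act, then $\hat{\mathcal E}=\tilde{\mathcal E}$. If it acts, then $Q_{\max}<2\mathcal E+2\tilde{\mathcal E}$. Separating the cases $\mathcal E\le Q_{\max}/4$ and $\mathcal E>Q_{\max}/4$, we obtain

$$\hat{\mathcal E}\le10\min\{\tilde{\mathcal E},Q_{\max}\}+10\,\mathcal E\,\mathbf 1\{\mathcal E>Q_{\max}/4\}.$$

The operator $\nabla^n$ has $\ell^2$ norm at most $2^n$, and $\mathcal E$ involves at most $2L$ noise samples. Hence $\mathcal E\le4^n\chi$ for a chi-squared variable $\chi$ with $2L$ degrees of freedom. The last term has mean at most $C\,\mathbb E[\chi\mathbf 1\{\chi>4L\}]\le Ce^{-cL}\le CV(L)$. Therefore

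$$\mathbb E\hat{\mathcal E}\le C\min\{\mathbb E\tilde{\mathcal E},L\}+CV(L). \tag{B.4}$$

Since $V(L)+b_k(N_1)^2\le R_k^\circ$, Lemma 4 and (B.1) give the envelope bound for $\tilde u$. Inequality (B.4) transfers it to $\hat u$.

Lemma 4 also gives $\mathbb E(\tilde u_k-u_k)^2\le C(V(L)+B_k(L)^2)$. Insert this in (B.4), sum over blocks, and use (B.2) together with $V(L)\le R_k^*$. This gives the bound for the exact oracle. ∎

## Appendix C: Proof of Theorem 3

### C.1 A Two-Point Bound

Suppose that the signal is $x'$ with probability $\pi$ and $x$ otherwise, with observation laws $\mathbb P'$ and $\mathbb P$. The inequality $(a-u)^2+(a-u')^2\ge(u-u')^2/2$ shows that the expected total squared error of any estimator on a set $I$ is at least

$$\frac12\sum_{k\in I}(u_k'-u_k)^2\int\min\{(1-\pi)\,d\mathbb P,\ \pi\,d\mathbb P'\}. \tag{C.1}$$

We need two standard cases.

- If $\pi=1/2$ and $\|x'-x\|_2\le C$, the integral is at least $c$.
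- If $\pi=1/h$ with $h\ge3$ and $\|x'-x\|_2^2\le\log h$, the integral is at least $1/(2h)$. Indeed, under $\mathbb P'$ the variable $\log(d\mathbb P'/d\mathbb P)$ has median $\|x'-x\|_2^2/2\le\log(h-1)$.

### C.2 The Exact Oracle

Choose $L'\in\mathcal N\cap(L/4,L/2]$. Put $A=(A_{L'}+A_L)/2$ and $\Delta=(A_{L'}-A_L)/2$, so that $A_{L'}=A+\Delta$ and $A_L=A-\Delta$.

**1) The slow maneuver.** We first build a profile $s$ on $(-L,2L]$. Define the tents

$$\psi_1(k)=(1-|16k/L+1|)_+,\qquad \psi_2(k)=(1-|8k/L+6|)_+.$$

They are supported in $[-L/8,0]$ and $[-7L/8,-5L/8]$. They are at least $1/2$ on $L/16+O(1)$ and $L/8+O(1)$ points, respectively. For large $L$, (P3) gives $A_{L'}\psi_1(0)\ge c$ and $A_L\psi_2(0)\ge c$. Also, $A_{L'}\psi_2(0)=0$.

For $k\le0$, set $s=\psi_1-\mu\psi_2$, where $\mu=A\psi_1(0)/A\psi_2(0)\le C$. Then

$$s_0=As(0)=0,\qquad \Delta s(0)=A_{L'}\psi_1(0)\ge c.$$

For $1\le k\le L$, set $s_k=As(k-1)$. Then $\nabla s_1=0$, and $\nabla s_{k+1}=A(\nabla s)(k)$ for $1\le k<L$. Because $A$ is an average, the bounds $|s|\le C$ and $|\nabla s|\le C/L$ persist by induction. On $[L,2L]$, let $s$ return linearly to zero.

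The sequences $As$ and $\Delta s$ are also $C/L$-Lipschitz. Hence, for a small constant $c_1$,

$$|As(k)-s_k|\le C/L,\qquad c\le\Delta s(k)\le C\qquad(1\le k\le c_1L). \tag{C.2}$$

Call these times *active*. Place $\lfloor T/(3L)\rfloor$ copies of the profile end to end, starting at time 1, and set $s=0$ elsewhere. The result is $C/L$-Lipschitz. A window ending at an active time stays inside its own copy, so (C.2) still holds at every active time. Let $x^0$ be the signal starting at rest with $\nabla^nx^0=s$.

**2) The switching.** Choose at least $cT$ disjoint cells $I=[t_I,t_I+2^n)$ of active times. Let $\epsilon_0,\dots,\epsilon_{2^n-1}\in\{\pm1\}$ be the coefficients of the Prouhet–Thue–Morse polynomial $\prod_{l=0}^{n-1}(1-z^{2^l})$, extended by zero. This polynomial is divisible by $(1-z)^n$, so $\epsilon=\nabla^n\varphi$ for a sequence $\varphi$ supported in $[0,2^n)$.

Let $\delta_I=\Delta s(t_I)$, let the $\xi_I$ be independent uniform signs, and set

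$$x_k=x_k^0+\sum_I\xi_I\delta_I\,\varphi(k-t_I).$$

Then $u=s+\eta$, where $\eta_k=\pm\delta_I$ on the cell $I$ and $\eta_k=0$ off the cells.

**3) Every estimator has large error.** Condition on all signs except $\xi_I$. The two remaining signals are at distance at most $C$, and their derivatives differ by at least $c$ on $I$. Summing (C.1) over the cells gives $\mathbb E_\xi\overline{\mathrm{MSE}}\ge c$.

**4) The oracle has small error.** By independence of the signs and Cauchy–Schwarz within each cell, every window $N$ satisfies

$$\mathbb E_\xi\big(A_N\eta(k)\big)^2=\sum_I\delta_I^2\Big(\sum_{j\in I}v_N(k-j)\varphi(j-t_I)\Big)^2\le CV(N).$$

Write

$$b_k(N)=\big[A_Ns(k)-s_k-\eta_k\big]+A_N\eta(k).$$

On a cell, $\eta_k=\pm\Delta s(k)+O(1/L)$. By (C.2), the bracket is $O(1/L)$ for $N=L'$ if the sign is positive, and for $N=L$ if it is negative. Therefore

$$R_k^*\le CL^{-2}+2\big(A_{L'}\eta(k)\big)^2+2\big(A_L\eta(k)\big)^2+V(L'),$$

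and $\mathbb E_\xi R_k^*\le CL^{-2}\le CL^{-q\gamma}$.

Off the cells, use a window $N\in(L^\gamma/2,L^\gamma]$. The bracket has magnitude at most $CN/L$, so

$$\mathbb E_\xi R_k^*\le C\big((N/L)^2+N^{-q}\big)\le CL^{-q\gamma}.$$

Thus $\mathbb E_\xi[\overline{\mathrm{MSE}}-\lambda\overline{R^*}]\ge c-C\lambda L^{-q\gamma}$, which proves (a).

### C.3 The Envelope Oracle

We use a sparse prior, as in [8]. Let $h=\lfloor\sqrt L\rfloor$ and $\ell=\log h$. Fix a nonzero smooth function $\phi$ with $|\phi|\le1$, supported in the real interval $[1/4,3/4]$. Define the bump $z_j=\sqrt{\ell/h}\,\phi(j/h)$. For large $L$, both $z$ and $\nabla^nz$ are supported in $[1,h]$, and

$$\|z\|_2^2\le\ell,\qquad \|\nabla^nz\|_2^2\ge c\,\ell h^{1-q},\qquad \|\nabla^{n+1}z\|_\infty^2\le C\ell h^{-q-2}. \tag{C.3}$$

The middle bound follows from a Riemann sum for $\int(\phi^{(n)})^2>0$.

Take $\lfloor T/h\rfloor$ consecutive slots of length $h$ in $[1,T]$. Independently put a copy of $z$ in each slot with probability $1/h$, and let the signal be zero elsewhere. Conditioning on the other slots and applying (C.1) gives

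$$\mathbb E_x\sum_{k=1}^T\mathrm{MSE}_k\ge cT\ell h^{-q-1}. \tag{C.4}$$

We next bound the oracle risk. By (C.3), $B_k(N)^2\le C\ell h^{-q-2}N^2$ at every time. A window $N\asymp h\ell^{-\gamma/2}$ therefore gives

$$R_k^\circ\le C\ell^{1-\gamma}h^{-q}.$$

We use this bound in each occupied slot and for the $h$ samples after it.

Before the first occupied slot, $R_k^\circ=V(L)$. At any remaining time, let $D>h$ be the distance to the end of the latest occupied slot. Every window of length at most $\min\{D,L\}$ has zero bias, so $R_k^\circ\le C(D^{-q}+L^{-q})$.

Since $\sum_{D>h}D^{-q}\le Ch^{1-q}$, each occupied slot adds at most $C\ell^{1-\gamma}h^{1-q}$ to a baseline of $CTL^{-q}$. The expected number of occupied slots is at most $T/h^2$, and $L^{-q}\le h^{-q-1}$. Hence

$$\mathbb E_x\sum_{k=1}^TR_k^\circ\le CT\ell^{1-\gamma}h^{-q-1}.$$

Comparison with (C.4) shows that some signal has ratio at least $c\ell^\gamma$. This proves (b). ∎

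## Appendix D: Proofs of the Propositions

### D.1 Proof of Proposition 1

**Exact oracle.** The raw difference has ratio at most $C/V(L)\le CL^q$.

For the lower bound, let $x'$ be obtained from $x$ by adding 1 to $x_k$, so that $u_k'=u_k+1$. We specify $x$ through its derivative sequence, which is zero except at two times. With $L'$ as in Appendix C.2, first choose $u_{k-1}$ so that $x'$ has $b_k(L')=0$. Then choose $u_{k-L+n+1}$ so that $x$ has $b_k(L)=0$. The second choice does not affect $b_k(L')$. Both signals have $R_k^*\le CL^{-q}$. By (C.1), every estimator has MSE at least $c$ on one of them.

**Envelope oracle.** By (3), $\Phi_k(\Gamma^2)\le\Gamma^2R_k^\circ$. Lemma 4 then gives the upper bound.

For the lower bound, take $h$ and $\ell$ as in Appendix C.3. Give probability $1/h$ to the signal $x'_{k-i}=\sqrt{\ell/V(h)}\,v_h(i)$, and the remaining probability to zero. The signal $x'$ has energy $\ell$ and is a polynomial of degree $n$ on $(k-h,k]$. It therefore has $(u_k')^2=\ell V(h)$ and $R_k^\circ\le Ch^{-q}$. By (C.1), the mean MSE is at least $c\ell h^{-q-1}$, while the mean oracle risk is at most $Ch^{-q-1}$. ∎

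### D.2 Proof of Proposition 2

On the zero signal, $R_k^*=R_k^\circ=V(L)\asymp L^{-3}$. Put $Z=e_k(4)$. A filter that is supported in the window $N$ and exact on lines has covariance $V(N)$ with $e_k(N)$, by least-squares orthogonality. Hence

$$\bar d=Z+\omega,\qquad e_k(N)=\frac{V(N)}{V(4)}Z+\omega_N\quad(N\ge8),$$

where the Gaussian residuals are jointly independent of $Z$, and $0<V(N)/V(4)<1/8$. The residual variances have a bounded sum, because $\sum_NV(N)\le C$. Thus, with probability at least $1/2$, all residuals have magnitude at most a constant $C_2$.

Suppose that this occurs and that $Z\ge t$, where $t$ exceeds a sufficiently large constant. By (6), for all $N\ge8$,

$$\mathfrak c(N)-\mathfrak c(4)\ge3(7Z/8-2C_2)^2-C\ge t^2.$$

Hard SURDE then returns $Z$. For soft SURDE, the total weight of the other windows is at most $L^2e^{-t^2/\Theta}$ times the weight of window 4. If $t^2\ge2\Theta\log L$, window 4 has weight at least $1/2$, and the output is at least $t/2-C_2\ge1$.

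Since $K=L/4$, we may take $t^2=C\sqrt{\log L}$. In both versions,

$$\mathrm{MSE}_k\ge\tfrac12\Pr(Z\ge t)\ge e^{-C\sqrt{\log L}}$$

at every sample. Dividing by $V(L)$ proves the claim. ∎
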